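# Asymptotically smallest Brownian and Bessel skeletons for mean-reverting diffusions with polynomial drift

Claude

*Autonomous unpublished manuscript*

**Keywords:** Brownian bridge; lower bound; renewal process; retrospective rejection sampling; total variation

The exact algorithms of Beskos, Papaspiliopoulos and Roberts return finitely many points of a scalar diffusion, between which the path consists of Brownian or Bessel bridges. They require the functional $\alpha^2+\alpha'$ of the drift to be bounded in at least one tail. We study what this form of output can achieve when it is unbounded in both. Take a unit diffusion coefficient and a mean-reverting drift with $(\alpha^2+\alpha')(u)/2\sim c|u|^p$, $p\ge2$. The least expected number of points giving total variation error $\varepsilon$ on $[0,T]$ is asymptotic to $(1-\varepsilon)\kappa T\{\log(T/\varepsilon)\}^{p/(p+2)}$, with $\kappa$ explicit. Here $T/\varepsilon\to\infty$, $T$ is a positive integer and $\varepsilon$ stays away from 1. The lower bound holds for each such drift, with no restriction on computation. A new retrospective sampler attains it, even when rejected proposals are counted.

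## 1. Introduction

Monte Carlo calculations of barrier probabilities, extremes and path integrals involve the whole path of a diffusion. We consider the stochastic differential equation

$$dX_t=\alpha(X_t)\,dt+dB_t,\qquad X_0=x,\quad t\in[0,T],\tag{1}$$

to which more general scalar equations reduce under the Lamperti transformation.

Building on Beskos and Roberts (2005), Beskos, Papaspiliopoulos and Roberts (2006), henceforth BPR, gave two exact samplers for (1). The first, EA1, applies when $\alpha^2+\alpha'$ is bounded, and returns a finite skeleton to be completed by Brownian bridges. The second, EA2, allows $\alpha^2+\alpha'$ to grow in one tail, and its skeleton is completed by Bessel bridges. In both cases later calculations can ignore the drift and use closed-form bridge formulae. The likelihood estimator of BPR depends on this feature.

BPR left open the case of growth in both tails. Exact methods for it were found by Beskos *et al.* (2008), Chen and Huang (2013) and Pollock *et al.* (2016). They change the form of the output by confining the path between two barriers. In related work, Chen *et al.* (2026) use clipped Poisson-type acceptance tests to simulate Langevin dynamics at a cost polylogarithmic in the accuracy. Blanchet *et al.* (2026) obtain minimax bounds for sampling finitely many values of a diffusion with bounded coefficients.

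We ask how far the original form of output can be taken. Suppose that $\alpha$ has an antiderivative that is bounded above, and that $(\alpha^2+\alpha')(u)/2\sim c|u|^p$ with $p\ge2$. This covers every polynomial drift of odd degree with negative leading coefficient. We prove that the expected number of points needed for total variation error $\varepsilon$ is asymptotically

$$(1-\varepsilon)\,\kappa\,T\,\{\log(T/\varepsilon)\}^{p/(p+2)}.\tag{2}$$

For $\alpha(u)=-\theta u$ the exponent is $1/2$ and $\kappa\approx0.203\,\theta$. To our knowledge, neither the lower bound of this order nor the constant has appeared before.

For these drifts, (2) has three consequences.

* The cost linear in $T$ obtained by BPR is out of reach, even with an error of $0.99$.
* Decomposing the path at its minimum gains nothing to first order when the two tails grow alike.
* An optimal skeleton has almost no gaps below a specific length, so its times cannot be Poisson.

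These statements concern the form of the output. They do not restrict two-barrier methods or the sampling of finitely many values.

Section 2 gives the definitions and the main theorem, and Section 3 proves the lower bound. Section 4 describes the sampler and Section 5 analyses it. Section 6 treats examples, including the logistic growth model of BPR, and Section 7 concludes. The propositions are proved in the Appendix.

## 2. Skeletons of prescribed accuracy

Throughout, $\alpha$ is continuously differentiable, (1) does not explode, and $k=\inf(\alpha^2+\alpha')/2$ is finite. Put

$$A(u)=\int_0^u\alpha(y)\,dy,\qquad \phi=\tfrac12(\alpha^2+\alpha')-k\ge0 .$$

We write $\|\cdot\|$ for the supremum norm, $\nu(f)=\int f\,d\nu$, and $\mathcal E(w)=\frac12\int\dot w_t^2\,dt$ for the energy of an absolutely continuous path. Constants $C$ may change from line to line but never depend on $T$ or $\varepsilon$, except where $T$ is declared fixed.

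Let $\mathbb W_y$ and $\mathbb Q_y$ be the laws on $[0,\tau]$ of Brownian motion and of the diffusion, both started at $y$. Girsanov's formula (BPR, equation (4)) gives $\mathbb Q_y=G\,\nu_y$, where

$$G(\omega)=\exp\Big\{-\int_0^\tau\phi(\omega_t)\,dt\Big\},\qquad \nu_y(d\omega)=e^{A(\omega_\tau)-A(y)-k\tau}\,\mathbb W_y(d\omega).\tag{3}$$

We write $\mathbb Q$ for the law of (1) on $[0,T]$.

**Definition.** A *Bessel skeleton* $S$ of a random continuous path $Y$ consists of random times $0=t_0<\dots<t_{j+1}=T$, the values of $Y$ at these times, and barriers $b_0,\dots,b_j\in[-\infty,\infty)$. Given $S$, the pieces $Y|_{[t_i,t_{i+1}]}$ must be independent Brownian bridges conditioned to stay above $b_i$. For finite $b_i$, this means that $Y-b_i$ is a three-dimensional Bessel bridge, possibly with an endpoint at zero.

The skeleton is *Brownian* if all its barriers are $-\infty$. Its *size* is the random number $|S|=j$. It has *accuracy* $\varepsilon$ if $|\mathrm P[Y\in E]-\mathbb Q(E)|\le\varepsilon$ for all measurable $E$.

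EA1 and the continuously interpolated Euler scheme produce Brownian skeletons, and EA2 produces Bessel skeletons. Let $N_1(T,\varepsilon)$ and $N_2(T,\varepsilon)$ be the infima of $\mathrm E|S|$ over Brownian and Bessel skeletons of accuracy $\varepsilon$, respectively. Clearly $N_2\le N_1$.

Two constants enter the answer. For $p>0$, let $q=1+p/2$ and

$$D_p=\max\Big\{\int_0^1|w_t|^p\,dt:\ w_0=w_1=0,\ \mathcal E(w)\le1\Big\},\qquad m=\max_{h>0}\frac{1-e^{-h^q}}{h}.$$

By compactness, the first maximum is attained at some $w^*\ge0$. The second is attained at the $h_*>0$ that solves $e^{h_*^q}=1+qh_*^q$. By scaling, every $w$ vanishing at both ends of an interval of length $h$ satisfies

$$\int|w_t|^p\,dt\le D_p\,\mathcal E(w)^{p/2}h^q.\tag{4}$$

Set

$$\ell=\log(T/\varepsilon),\qquad \lambda=(cD_p\,\ell^{p/2})^{1/q},\qquad \kappa=m\,(cD_p)^{1/q},$$

where $c$ comes from the following conditions.

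* **(C1)** $A$ is bounded above, and $\phi(u)\to\infty$ as $|u|\to\infty$.
* **(C2)** $\phi(u)\sim cu^p$ as $u\to+\infty$, with $c>0$ and $p\ge2$.
* **(C3a)** $\limsup_{u\to-\infty}\phi(u)/|u|^p\le c$.
* **(C3b)** $\phi(u)=O(e^{\zeta|u|})$ as $u\to-\infty$, for some $\zeta\ge1$.

**Theorem 1.** *Fix $\alpha$, $x$ and $\varepsilon_0<1$, and assume (C1) and (C2). Let the positive integer $T$ and $\varepsilon\in(0,\varepsilon_0]$ vary so that $T/\varepsilon\to\infty$. Then*

$$N_i(T,\varepsilon)\sim(1-\varepsilon)\,m\lambda T=(1-\varepsilon)\,\kappa\,T\ell^{\,p/(p+2)}$$

*holds for $i=1$ under (C3a), and for $i=2$ under (C3b). In each case this value is attained by a sampler whose expected total number of simulated path values, including those of rejected proposals, has the same asymptotics.*

Reflection lets us treat either tail as the right one. So when both tails grow like powers, Brownian skeletons are governed by the heavier tail, and Bessel skeletons by the tail that their barriers leave open.

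## 3. A lower bound from empty time intervals

On an interval with no skeleton point, the interpolating bridge makes a tall excursion at least as often as a Brownian bridge does. The diffusion makes it less often, because of the weight $G$. Counting such excursions therefore limits the number of empty intervals. Write $\phi_*(u)=\inf_{y\ge u}\phi(y)$.

**Theorem 2.** *Take a sequence of pairs $(T,\varepsilon)$ with $T\ge1$, $\varepsilon\le\varepsilon_0<1$ and $\ell\to\infty$, along which the laws of $X_t$, $t\le T$, form a tight family. Let $h\to0$, and let $w$ be paths on $[0,h]$ that vanish at both ends. Suppose that, for some $I\in(0,\infty]$,*

$$\limsup\frac{\mathcal E(w)}{\ell}<1,\qquad \liminf\int_0^h\phi_*(w_t-r)\,dt\ge I\quad\text{for each fixed }r>0 .$$

*Then $N_2(T,\varepsilon)\ge(1-\varepsilon)\{1-e^{-I}-o(1)\}\,T/h$.*

**Proof.** Let $S$ be a Bessel skeleton of $Y$ with accuracy $\varepsilon$. Passing to a subsequence, assume that $\varepsilon$ converges. Fix a small $\eta>0$ and put $\mu=e^{-I}+\eta<1$. Choose $r$ so that $\mathbb Q(|\omega_t|>r)\le\eta^2/2$ for all $t\le T$, along the whole sequence.

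Take any $n\sim T/h$ consecutive cells of length $h$ in $[0,T]$. Call a cell

* *empty* if its interior contains no skeleton time, and *occupied* otherwise;
* *low* if the path has absolute value at most $r$ at both its ends;
* *marked* if it is low and the path minus its chord is at least $w-1$ throughout the cell, with $w$ translated to the cell.

Let $Z$ count the marked cells, $U$ the low empty cells, and $U'$ the cells that are not low. Both $Z$ and $U'$ are functions of the path alone. At least $n-U-U'$ cells are occupied, and $|S|$ is at least the number of occupied cells.

Let $W^{br}$ be a Brownian bridge of length $h$ from 0 to 0, and put $\pi=\mathrm P[W^{br}\ge w-1]$. The Cameron–Martin formula and symmetry give

$$\pi\ge\mathrm P[\|W^{br}-w\|\le1]\ge e^{-\mathcal E(w)}\,\mathrm P[\|W^{br}\|\le1].$$

The last probability tends to 1, and eventually $n\ge T$. Hence

$$n\pi/\varepsilon\to\infty.\tag{5}$$

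*Marks under $\mathbb Q$.* Given the values at the cell ends, the cells are independent. By (3), each has density proportional to $e^{-\int\phi}$ with respect to the Brownian bridge. On a low cell, the normalizing constant is at least

$$\mathrm P[\|W^{br}\|\le1]\exp\Big\{-h\max_{|u|\le r+1}\phi(u)\Big\}\to1.$$

On a marked cell the path is at least $w-r-1$, so $e^{-\int\phi}\le e^{-I}+o(1)$. Thus $Z$ is eventually stochastically smaller than $\mathrm{Bin}(n,\mu\pi)$.

*Marks for $Y$.* Given $S$ and the values at the cell ends, the empty cells carry independent Brownian bridges conditioned to stay above their barriers. Gaussian vectors with non-negative covariances are associated: increasing events are non-negatively correlated (Pitt 1982). Applying this on finer and finer grids shows that conditioning on a lower barrier cannot decrease the probability of $\{W^{br}\ge w-1\}$. This event is closed, so the case of an endpoint on the barrier follows by weak convergence. Conditionally, therefore, $Z$ is stochastically larger than $\mathrm{Bin}(U,\pi)$.

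*The case $\varepsilon\to0$.* Put $z=\min(n\pi,\sqrt\varepsilon)$ and $s=z/(n\pi)\in(0,1]$. Then $z\to0$, and $z/\varepsilon\to\infty$ by (5). The statistic $1-(1-s)^Z$ takes values in $[0,1]$. Its mean under $\mathbb Q$ is at most $\mu z$. Its mean for $Y$ is at least

$$\mathrm E[1-(1-s\pi)^U]\ge(1-z)\,z\,\mathrm E[U]/n .$$

The two means differ by at most $\varepsilon$, so $\mathrm E[U]/n\le\mu+o(1)$. Also $\mathrm E[U']/n\le\eta^2+\varepsilon$. The expected number of occupied cells is thus at least $\{1-\mu-\eta^2-o(1)\}n$.

*The case $\lim\varepsilon>0$.* Now $n\pi\to\infty$. Let

$$E=\{Z>(\mu+\eta)n\pi\}\cup\{U'>\eta n\}.$$

The Chebyshev and Markov inequalities give $\mathbb Q(E)\le\eta+o(1)$. Hence $\mathrm P[Y\in E]\le\varepsilon+\eta+o(1)$. Chebyshev's inequality also gives $\mathrm P[U>(\mu+2\eta)n,\ Y\notin E]\to0$. So at least $(1-\mu-3\eta)n$ cells are occupied, with probability at least $1-\varepsilon-\eta-o(1)$.

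Letting $\eta\to0$ completes both cases. □

**Proof of the lower bound in Theorem 1.** The generator of $X$ maps $f(u)=e^{-A(u)}\cosh u$ to $(\frac12-k-\phi)f$, which is at most $C-f$ by (C1). Hence $\sup_t\mathrm E f(X_t)<\infty$. Since $f(u)\to\infty$ as $|u|\to\infty$, the laws of $X_t$ are tight.

Fix $\eta\in(0,1)$ and take

$$h=h_*/\lambda,\qquad w_t=\sqrt{(1-\eta)\ell h}\;w^*_{t/h}.$$

Then $\mathcal E(w)\le(1-\eta)\ell$ and $c\int w_t^p\,dt=(1-\eta)^{p/2}h_*^q$. For fixed $r$, we have $\phi_*(u-r)\ge(1-\eta)cu^p-C$ for all $u\ge0$. So Theorem 2 applies with $I=(1-\eta)^qh_*^q$. Letting $\eta\to0$ gives

$$N_1\ge N_2\ge(1-\varepsilon)\{m-o(1)\}\lambda T.\qquad\square$$

The proof yields two further facts under the conditions of Theorem 1.

First, the threshold is sharp. If $|S|\le(1-\eta)\kappa T(\log T)^{p/(p+2)}$ always, then the total variation error tends to 1 as $T\to\infty$. This follows from the second case of the proof, applied to each fixed $\varepsilon<1$.

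Second, an asymptotically optimal skeleton has on average only $o(\lambda T)$ gaps shorter than $(1-\eta)h_*/\lambda$. Indeed, the bound holds for the number of occupied cells, uniformly in the position of the grid. So only $o(\lambda T)$ points, on average, fail to be the first point of a cell. Under a uniform shift of the grid, the right end of a short gap fails with probability at least $\eta$.

## 4. Retrospective rejection sampling with probes

We use the two devices of BPR. Proposals come from *biased Brownian motion*, the normalized measure $\nu_y$. The *Poisson test* for a function $f\ge0$ places a unit-rate Poisson process under a known ceiling for $f(\omega_t)$, and passes if no point lies below the graph of $t\mapsto f(\omega_t)$. It passes with probability $\exp\{-\int f(\omega_t)\,dt\}$ and needs $\omega$ only at the Poisson times.

Suppose that a proposal $\omega$ is accepted with probability $F(\omega)$, where $G\le F\le1$, and uses $n(\omega)$ path values on average. The output law is $\mathbb P_y=F\nu_y/\nu_y(F)$, and $\nu_y(F)\ge\nu_y(G)=1$. Consequently,

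$$\mathbb P_y\le F\nu_y,\qquad d_{TV}(\mathbb P_y,\mathbb Q_y)\le\nu_y(F-G),\qquad \mathrm E[\text{values used in all trials}]\le\nu_y(n),\tag{6}$$

where the last bound uses Wald's identity.

### 4.1. The probes

Section 3 suggests the sparsest point process that misses an interval of length $u$ with probability at most $e^{-u^q}$.

**Proposition 1.** *For $q>1$, there is a stationary renewal process of intensity $m$, with all gaps at least $h_*$, that misses each interval of length $u$ with probability at most $e^{-u^q}$.*

Fix $\delta\in(0,1)$ and set

$$\Lambda=(1+\delta)^2\lambda,\qquad a=(\log\ell)^2,\qquad M=\ell^{\,p+1},\qquad d=\lceil\ell^2\rceil .$$

A *probe set* is the process of Proposition 1, scaled by $1/\Lambda$ and restricted to $[0,1]$. It has $m\Lambda$ points on average.

### 4.2. The algorithm

There are two versions. In the Brownian version we assume (C3a), and put $\langle u\rangle=|u|$ and $\zeta=1$. In the Bessel version we assume (C3b) and put $\langle u\rangle=\max(u,0)$. Split $\phi$ as

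$$\phi_0(u)=\phi(u)\,\mathbb I[\langle u\rangle\le a^2],\qquad \phi_1=\phi-\phi_0 .$$

Say that there is an *alarm* at time $t$ if $\langle\omega_t\rangle>a$. Two experiments are available for a path on $[0,1]$, each using fresh randomness.

* A *Poisson toss* runs the Poisson test for $\phi_1\wedge M$ with ceiling $M$, and scores a hit if the test fails. This has probability $\rho(\omega)=1-\exp\{-\int_0^1(\phi_1\wedge M)(\omega_t)\,dt\}$.
* A *probe toss* draws a probe set and scores a hit if there is an alarm at some probe. Call this probability $\sigma(\omega)$.

We want to reject with probability $\rho$, but Poisson tosses are expensive. We therefore make a probe toss and, only after a hit, reject with probability close to $\rho/\sigma$. This quotient is produced by a Bernoulli factory (Nacu and Peres 2005). Ours combines the two-coin race of Gonçalves *et al.* (2017) with a gambler's ruin, in the spirit of Huber (2016).

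**Probe Algorithm** (one unit of time, from $y$)

1. *Draw the endpoint $\omega_1$ of a biased Brownian motion from $y$. In the Bessel version, also draw its minimum and the time of the minimum, as in EA2.*
2. *Run the Poisson test for $\phi_0$. The ceiling is $\sup\phi_0$ in the Brownian version and $\sup_{u\ge\min\omega}\phi_0(u)$ in the Bessel version. If the test fails, return to step 1.*
3. *Simulate $\omega$ on the grid that divides $[0,1]$ into $\lceil\delta\lambda\rceil$ equal cells. If there is an alarm at a grid time, including 0 and 1, make one Poisson toss, then return to step 1 after a hit and go to step 6 otherwise.*
4. *Make one probe toss. If there is no hit, go to step 6.*
5. *Start a counter at 0. Repeatedly choose one of the two tosses by a fair coin and make it. Add 1 for a Poisson hit and subtract 1 for a probe hit. Return to step 1 if the counter reaches 1, and go to step 6 if it reaches $-d$.*
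6. *Output all simulated values of the current proposal.*

We run the algorithm on $T$ successive unit intervals, each started at the previous endpoint. Call the resulting path $Y$.

Every decision depends only on auxiliary randomness and on values already simulated. Given these, the rest of the proposal consists of independent Brownian bridges. In the Bessel version it consists of independent Bessel bridges above the minimum, by Theorem 2 of BPR. So the output is a skeleton of the required kind.

## 5. The efficiency of the probe algorithm

In this section we assume (C1), (C2) and the appropriate one of (C3a) and (C3b). The parameter $\delta$ is fixed and $\ell\to\infty$. Let $F(\omega)$ be the acceptance probability, and define the set of paths on $[0,1]$

$$\Gamma=\big\{\omega:\ \|\omega\|\le2\ell,\ \text{ and }\ \|\omega-w\|\le2\text{ for some }w\text{ with }\mathcal E(w)\le(1+\delta)\ell\big\}.$$

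**Proposition 2.** *For every path, $G\le F\le1$. There is $\chi<1$, depending only on $\delta$ and $p$, such that $F-G\le\chi^d$ on $\Gamma$ for all large $\ell$.*

**Proposition 3.** *Let $V(y)=e^{-A(y)+\zeta|y|}$. For all large $\ell$, $\mathrm E\,V(Y_i)\le C$ for $i=0,\dots,T$.*

**Theorem 3.** *Under these conditions the probe algorithm has total variation error $o(\varepsilon)$. The expected total number of simulated values is at most $\{m(1+\delta)^2+\delta+o(1)\}\lambda T$.*

**Proof.** Let $\nu^i=\mathrm E\,\nu_{Y_i}$, so that $\nu^i(G)=1$. Since $A$ is bounded above, $\nu_y\le Ce^{-A(y)}\mathbb W_y$. Proposition 3 then gives, uniformly in $i$,

$$\nu^i\big(e^{\zeta\|\omega\|}\big)\le C.\tag{7}$$

*The error.* We use the Gaussian isoperimetric inequality (Borell 1975) in the following form. If a closed set of paths has Wiener measure at least $1/2$, then its sum with $\{w:w_0=0,\ \mathcal E(w)\le s\}$ has measure at least $1-e^{-s}$. Apply this under $\mathbb W_y$ to $\{\|\omega-y\|\le2\}$, and use (7) for the event $\|\omega\|>2\ell$. The result is

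$$\nu^i(\Gamma^c)\le Ce^{-(1+\delta)\ell}.$$

By Proposition 2,

$$\nu^i(F-G)\le C\chi^d+Ce^{-(1+\delta)\ell}=o(\varepsilon/T).$$

Couple $Y$ and $X$ maximally on successive unit intervals. By (6), the first discrepancy occurs on $[i,i+1]$ with probability at most $\nu^i(F-G)$. Summing over $i$ gives an error of $o(\varepsilon)$.

*The cost.* By (6), it suffices to bound $\nu^i(n)$.

Steps 1 and 2 use at most $C(a^{2p}+e^{\zeta\|\omega\|})$ values on average. By (7), they contribute $o(\lambda)$.

The grid and the toss in step 4 use at most $\delta\lambda+1+m\Lambda$ values on average. They are needed only if step 2 passes, and

$$\nu^i\big(e^{-\int\phi_0}\big)\le\nu^i(G)+\nu^i(\|\omega\|>a^2)=1+o(1).$$

They therefore contribute at most $\{m(1+\delta)^2+\delta+o(1)\}\lambda$.

All other tosses require $\|\omega\|>a$, and each uses at most $M+m\Lambda$ values on average. Step 3 makes at most one. Step 5 is entered with probability at most $\sigma$. Its counter makes at most $(d+1)^2$ moves on average. To see this, note that its squared distance from the boundary it drifts away from grows in mean by at least 1 per move. Each move takes on average $2/(\rho+\sigma)\le2/\sigma$ tosses. By Wald's identity, these remaining tosses contribute at most

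$$\{1+2(d+1)^2\}(M+m\Lambda)\,\nu^i(\|\omega\|>a).$$

The first two factors are bounded by a power of $\ell$, and the last is at most $Ce^{-(\log\ell)^2}$ by (7). The product tends to zero. □

**Proof of the upper bound in Theorem 1.** With probability $(1-\delta)\varepsilon$, output a Brownian path with a skeleton of size zero. Otherwise run the probe algorithm. By Theorem 3, the accuracy is eventually $\varepsilon$, and the expected number of simulated values is at most

$$\{1-(1-\delta)\varepsilon\}\{m(1+\delta)^2+\delta+o(1)\}\lambda T .$$

This also bounds $\mathrm E|S|$. Since $\varepsilon\le\varepsilon_0<1$, letting $\delta\to0$ sufficiently slowly completes the proof. □

## 6. Applications

### 6.1. Polynomial drifts

A polynomial drift with leading term $-\theta u^j$, where $\theta>0$ and $j$ is odd, satisfies all our conditions with $p=2j$ and $c=\theta^2/2$. The constant $D_p$ is a classical one-dimensional Sobolev constant (see Talenti 1976). In terms of the beta function $\mathrm B$,

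$$D_p=\frac{2}{p+2}\left\{\frac{p(p+2)}{2\,\mathrm B(1/p,1/2)^2}\right\}^{p/2}.$$

For the Ornstein–Uhlenbeck drift $-\theta u$ we have $D_2=2/\pi^2$ and $m\approx0.638$, so $\kappa\approx0.203\,\theta$ and the exponent in (2) is $1/2$. For the double-well drift $u-u^3$ we have $\kappa\approx0.24$ and exponent $3/4$.

The obvious alternative is to run EA1 with $\phi$ truncated at a level $M$. Its cost is at least of the order of the square of the optimum. To see this, take $T=1$ and write $M=cL^p$. Consider the paths within distance 1 of $x$ plus a tent of height $3L$ and duration $L^{1-p/2}$. They have $\nu_x$-measure at least $e^{-CL^q}$, by the Cameron–Martin formula. On them, the acceptance probability $F$ is at least $e^{-CL^q}$, while $G/F\to0$ uniformly as $L\to\infty$. The error is therefore at least $e^{-CL^q}$, which forces $M\ge\ell^{2p/(p+2)}/C$.

### 6.2. The logistic growth model

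Theorem 2 also applies to other rates of growth.

**Proposition 4.** *Fix $T\ge1$, let $\varepsilon\to0$, and suppose that $A(u)\le C(1+|u|)$.*

*(i) If $\phi(u)\sim cu^p$ as $u\to+\infty$ and $\phi(u)=O(|u|^p)$ as $u\to-\infty$, with $c>0$ and $0<p<2$, then $N_1$ is of exact order $\ell^{p/(p+2)}$.*

*(ii) If $\log\phi(u)\sim\gamma u$ as $u\to+\infty$ and $\limsup_{u\to-\infty}\log\phi(u)/|u|\le\gamma$, with $\gamma>0$, then $N_1\sim\gamma^2T\ell/\{2(\log\ell)^2\}$.*

BPR transform the logistic growth model, with growth rate $r$, noise level $\beta$ and carrying capacity $K$, to the form (1) with

$$\alpha(u)=\frac\beta2-\frac r\beta+\frac{r}{\beta K}e^{-\beta u},\qquad \phi(u)=\frac{r^2}{2\beta^2}\Big(1-\frac{e^{-\beta u}}{K}\Big)^2 .$$

Reflection leaves $N_1$ unchanged, and part (ii) then applies with $\gamma=2\beta$. Thus, for fixed $T\ge1$,

$$N_1(T,\varepsilon)\sim\frac{2\beta^2T\log(1/\varepsilon)}{\{\log\log(1/\varepsilon)\}^2},$$

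whatever the values of $r$ and $K$. By contrast, $N_2$ stays bounded, because EA2 is exact for this model and has finite mean cost (BPR, Proposition 4). The formula therefore measures what the decomposition at the minimum saves in their example.

## 7. Conclusions

For mean-reverting drifts with power growth $p\ge2$, we have determined to first order the best size of the output used by EA1 and EA2, jointly in the horizon and the accuracy. A Sobolev inequality identifies the worst excursion that can hide between two points. A renewal process with a minimum spacing detects such excursions with the fewest points.

The result is asymptotic. The tuning in Section 4 was chosen to simplify the proofs, and we make no claim about speed at moderate $T/\varepsilon$.

For $0<p<2$ we have found only the order, and only on a fixed horizon. The lower bound keeps the constant $\kappa$ there. The proof of Proposition 2 fails, however, because a path can then gain by sharing its energy among several excursions. The sharp constant in that range remains open.

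## Appendix

**Proof of Proposition 1.** Let $g(u)=qu^{q-1}e^{-u^q}$, which first increases and then decreases. The definition of $h_*$ gives

$$g(h_*)=m=\frac1{h_*}\int_0^{h_*}g(u)\,du .$$

So $g$ cannot be increasing on all of $[0,h_*]$, and hence it decreases beyond $h_*$.

Let the gaps have survival function equal to 1 on $[0,h_*]$ and to $g(u)/m$ afterwards. The mean gap is $h_*+e^{-h_*^q}/m=1/m$. The stationary renewal process misses an interval of length $u$ with probability $m$ times the integral of the survival function over $(u,\infty)$. For $u\ge h_*$ this equals $e^{-u^q}$. For $u\le h_*$ it equals $1-mu$, which is at most $e^{-u^q}$ by the definition of $m$. □

**Proof of Proposition 2.** Fix $\omega$ and let $R$ be the probability of rejection in steps 3–5, given that step 2 passes. Then $F=e^{-\int\phi_0}(1-R)$.

If the grid shows an alarm, then $R=\rho$. If it does not and $\sigma=0$, then $R=0$. Otherwise put $\xi=\rho/\sigma$. The gambler's ruin formula gives

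$$R=\sigma\,\xi\,\frac{1+\xi+\dots+\xi^{d-1}}{1+\xi+\dots+\xi^{d}}\in[\rho-\xi^d,\ \rho].$$

In every case $R\le\rho$, so

$$F\ge e^{-\int\phi_0}(1-\rho)\ge G .$$

For large $\ell$, we have $\phi_1(\omega_t)\le M$ on $\Gamma$, so the second inequality is an equality there. It remains to prove that $\rho\le\chi\sigma$ for every $\omega\in\Gamma$ with no alarm on the grid.

Take $w$ as in the definition of $\Gamma$ and put $v_t=(\langle w_t\rangle-a-2)^+$. As $\langle\cdot\rangle$ is 1-Lipschitz, $\mathcal E(v)\le(1+\delta)\ell$, and there is an alarm wherever $v_t>0$. In particular, $v$ vanishes on the grid.

If $\langle\omega_t\rangle>a^2$, then

$$v_t\ge\langle\omega_t\rangle-a-4\ge\{1-o(1)\}\langle\omega_t\rangle\qquad\text{and}\qquad\phi(\omega_t)\le\{c+o(1)\}\langle\omega_t\rangle^p,$$

uniformly in $\omega$ and $t$. So for large $\ell$ we have $\phi_1(\omega_t)\le(1+\delta)c\,v_t^p$ for all $t$. If $v\equiv0$, then $\rho=0$ and there is nothing more to prove.

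Otherwise, let $e_j$ be the energies of $v$ on the components of $\{v>0\}$, and let $H\le1/(\delta\lambda)$ be the length of the longest component. Since $p\ge2$, we have $\sum_je_j^{p/2}\le\mathcal E(v)^{p/2}$. Applying (4) to each component gives

$$\int_0^1\phi_1(\omega_t)\,dt\le(1+\delta)\,cD_p\{(1+\delta)\ell\}^{p/2}H^q=(1+\delta)^{-q}z,\qquad z=(\Lambda H)^q\le(4/\delta)^q .$$

Any probe in the longest component raises an alarm, so $\sigma\ge1-e^{-z}$ by Proposition 1. Therefore

$$\frac\rho\sigma\le\chi:=\sup_{0<z\le(4/\delta)^q}\frac{1-\exp\{-(1+\delta)^{-q}z\}}{1-e^{-z}} .$$

The ratio is continuous and less than 1, and it tends to $(1+\delta)^{-q}$ as $z\to0$. Hence $\chi<1$. □

**Proof of Proposition 3.** By (3), (6), the Cauchy–Schwarz inequality and $F^2\le F$,

$$\mathbb P_y\big(V(\omega_1)\big)\le e^{-A(y)-k}\,\mathbb W_y\big(Fe^{\zeta|\omega_1|}\big)\le C\,V(y)\,\mathbb W_y(F)^{1/2}.$$

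We claim that $F\le\exp\{-\int(\phi\wedge M)(\omega_t)\,dt\}$ whenever $\|\omega-y\|\le|y|/2$ and $\ell$ is large. If $\langle y\rangle>a$, there is an alarm at time 0. Then $F=\exp\{-\int(\phi_0+\phi_1\wedge M)\}$ and the claim holds. If $\langle y\rangle\le a$, then $\langle\omega_t\rangle\le3a/2\le a^2$ throughout, so $F\le e^{-\int\phi_0}=G$ and it holds again.

Consequently,

$$\mathbb W_y(F)\le\mathbb W_0(\|\omega\|>|y|/2)+e^{-M}+\exp\Big\{-\inf_{|u|\ge|y|/2}\phi(u)\Big\}.$$

By (C1), the right side is as small as we wish once $|y|$ and $\ell$ exceed fixed thresholds. Hence $\mathbb P_y(V(\omega_1))\le V(y)/2+C$ for all $y$ and all large $\ell$. Iterating from $Y_0=x$ proves the result. □

**Proof of Proposition 4.** *Lower bounds.* Tightness is automatic for fixed $T$. The choice of $h$ and $w$ in the proof of Theorem 1 did not use $p\ge2$, so it gives the lower bound in (i).

For (ii), fix $\eta\in(0,1)$ and put

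$$L=(1+\eta)\gamma^{-1}\log\ell,\qquad h=\frac{2L^2}{(1-\eta)\ell}.$$

Let $w$ be the symmetric tent of height $L$ on $[0,h]$. Its energy is $2L^2/h=(1-\eta)\ell$. It exceeds $(1+\eta/2)\gamma^{-1}\log\ell$ on a fixed fraction of $[0,h]$, and there $\phi_*(w_t-r)\ge\ell^{1+\eta/4}$ for large $\ell$. So Theorem 2 applies with $I=\infty$. Letting $\eta\to0$ gives the lower bound.

*Upper bounds.* Use (3) and (6) with $\tau=T$. Under $\nu_x$, the variable $\|\omega\|$ has all exponential moments.

For a level $L\ge1$, simulate the proposal on a grid of $n=\lceil(1+\eta)T\ell/(2L^2)\rceil$ equal cells. Let $\omega^*$ be its largest absolute value on the grid, and put $M'=\max_{|u|\le\omega^*+L}\phi(u)$. Accept if the Poisson test for $\phi\wedge M'$ passes.

Then $F\ge G$, with equality unless the path strays more than $L$ from its chord in some cell. Given the grid values, this has probability at most $2ne^{-2L^2n/T}=o(\varepsilon)$. By (6), the output eventually has accuracy $\varepsilon$, and its mean size is at most $n+T\nu_x(M')$.

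For (i), take $L=\ell^{1/(p+2)}$. Both terms are then $O(\ell^{p/(p+2)})$.

For (ii), take $L=(1-\eta)\gamma^{-1}\log\ell$. Since $\phi(u)\le Ce^{(1+\eta)\gamma|u|}$, we get $\nu_x(M')=O(\ell^{1-\eta^2})=o(n)$. Letting $\eta\to0$ completes the proof. □
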